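# ON THE OPTIMAL STABILITY OF COMPROMISE AND PROPERLY EFFICIENT SOLUTIONS IN NONCONVEX MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every compromise solution is properly efficient. We determine how stably points of either kind can be selected from an arbitrary compact image set in a fixed cube. No deterministic selection is continuous on this class, so random selections are allowed. Given a concave modulus $\omega$, we ask that a perturbation of size $\varepsilon$ move the selected point by $O(\omega(\varepsilon))$ with probability at least one half. For compromise solutions the best modulus is $\sqrt\varepsilon$. For properly efficient points and three or more objectives, $\omega$ is attainable if and only if $\int_0^1\varepsilon\,\omega(\varepsilon)^{-2}\,d\varepsilon<\infty$. Thus $\varepsilon\log^a(1/\varepsilon)$ is attainable exactly when $a>1/2$. Sufficiency holds for two objectives as well, and is obtained by adding to any weighted $p$-norm distance a small random separable term that does not depend on the problem. Necessity holds for every selection method, even one that returns only weakly efficient points.

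**Mathematics Subject Classification.** 90C29, 90C31.

**Keywords.** Multiple objective programming, compromise solution, properly efficient solution, stability, random scalarization.

## 1. Introduction and preliminaries

This paper concerns the problem

$$\min_{\mathbf x\in X} f(\mathbf x)=\big(f_1(\mathbf x),\ldots,f_m(\mathbf x)\big),\qquad (MOP)$$

where $X\subseteq\mathbb R^n$ and $m\ge2$. We work with the image set $Y=f(X)$, scaled to lie in $[0,1]^m$. No convexity is assumed.

Vector inequalities are componentwise. The symbol $\|\cdot\|$ denotes the maximum norm on $\mathbb R^m$ and the supremum norm of a function, while $|\cdot|$ is the Euclidean norm on $\mathbb R^n$. For $E\subseteq\mathbb R^n$ we put $E^r:=\{\mathbf x:\operatorname{dist}(\mathbf x,E)\le r\}$. The class of nonempty compact subsets of $[0,1]^m$ is denoted by $\mathcal Y$, and $d_H$ is the Hausdorff distance on it. If $F$ is bounded below and not identically $+\infty$, its set of $\varepsilon$-minimizers is

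$$S_\varepsilon(F):=\{s:F(s)<\inf F+\varepsilon\}.$$

**Definition 1.1.** A point $\bar{\mathbf y}\in Y$ is *weakly nondominated* if no $\mathbf y\in Y$ satisfies $\mathbf y<\bar{\mathbf y}$, and *nondominated* if no other $\mathbf y\in Y$ satisfies $\mathbf y\leqq\bar{\mathbf y}$. It is *properly nondominated*, with trade-off bound $M>0$, if for all $\mathbf y\in Y$ and all $i$ with $y_i<\bar y_i$ there is $j$ with $\bar y_i-y_i\le M(y_j-\bar y_j)$ [6].

These points form the sets $Y_{WN}\supseteq Y_N\supseteq Y_{PN}$. They are the images of the weakly efficient, efficient and properly efficient solutions.

In computations $Y$ is known only approximately, and one would like a method to give nearly the same answer for nearby sets. A deterministic method cannot do this on $\mathcal Y$. For $0\le s\le\frac14$, let $Y_s$ consist of the two distinct points $(\frac12+s,\frac14+s)$ and $(\frac12-s,\frac34-s)$. The first dominates the second when $s=0$, and the second dominates the first when $s=\frac14$. So every choice of a nondominated point jumps. We therefore let the method use random numbers.

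**Definition 1.2.** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ with $\omega(1)=1$.

**Definition 1.3.** Let $Z(Y)\subseteq Y$ be a solution concept. A *rule for $Z(Y)$* assigns to each $Y\in\mathcal Y$ a probability measure $\mu_Y$ carried by a Borel subset of $Z(Y)$. The rule is *$\omega$-stable* if there is a constant $K$ such that, for all $Y,Y'\in\mathcal Y$, some pair of random points $\mathbf y,\mathbf y'$ with laws $\mu_Y,\mu_{Y'}$ satisfies

$$\mathbb P\Big(\|\mathbf y-\mathbf y'\|\le K\,\omega\big(d_H(Y,Y')\big)\Big)\ge\frac12 .$$

Only the order of $\omega$ near zero matters here. The requirement is deliberately weak, so that the negative results cover every method. The rule constructed in Section 3 satisfies much more.

Soleimani-damaneh and Zamani [11] proved that compromise solutions are properly efficient for every image set, removing a closedness assumption that goes back to [5]. They pointed to the numerical approximation of the properly efficient set as an application. We determine the accuracy that such an approximation can have on each side of their inclusion. Theorem 2.1 treats compromise solutions, and Theorem 3.1 treats properly efficient points for $m\ge3$.

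Earlier Hölder estimates for nondominated points rest on growth or containment conditions on the given set; see Bednarczuk [2]. The variational principles of Stegall [13] and of Deville, Godefroy and Zizler [4] need no such condition, but give well-posedness without a rate. Closest to our setting, Klemenc and Scagliotti [7] show that, for an arbitrary problem and almost every weight vector, all minimizing sequences of a weighted sum with finite infimum have the same limit in the image space. Stability of random outputs has been studied for graph algorithms by Kumabe and Yoshida [8]. We know of no earlier result that identifies the optimal modulus over all selection methods.

## 2. Compromise programming

Let $\Lambda^0$ be the set of strictly positive weight vectors whose components sum to one. Let $\mathbf y^U$ be a utopia point, that is, $y_i^U<\inf_{\mathbf y\in Y}y_i$ for all $i$. For $\boldsymbol\lambda\in\Lambda^0$ and $1\le p<\infty$, let $A(\boldsymbol\lambda,p,Y)$ be the set of minimizers over $Y$ of

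$$d_{\boldsymbol\lambda,p}(\mathbf y):=\Big(\sum_{i=1}^m\lambda_i^p\,(y_i-y_i^U)^p\Big)^{1/p}.$$

The union of these sets over all $\boldsymbol\lambda$ and $p$ is the set $A(Y)$ of compromise solutions.

**Theorem A** [11]. *For every image set $Y$ possessing an ideal point, $A(Y)\subseteq Y_{PN}$.*

A rule for $A(Y)$ may choose the weights and the exponent at random, after inspecting $Y$. The utopia point may also depend on $Y$. Even so, its stability is limited.

**Theorem 2.1.** *Let $m\ge2$. An $\omega$-stable rule for $A(Y)$ exists if and only if $\liminf_{\varepsilon\downarrow0}\omega(\varepsilon)/\sqrt\varepsilon>0$.*

The proof uses two lemmas, both needed again in Section 3. The first is a continuous form of the isolation argument of [9].

**Lemma 2.2.** *Let $H$ be bounded below and not identically $+\infty$ on some set, let $h$ map that set into $[-1,1]$, and let $\varepsilon,\gamma>0$. The set of $z\in\mathbb R$ for which $S_\varepsilon(H+zh)$ contains points $s,t$ with $h(s)-h(t)\ge\gamma$ has Lebesgue measure at most $16\varepsilon/\gamma^2$.*

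*Proof.* The function $V(z):=\inf(H+zh)$ is concave and $1$-Lipschitz. Put $\tau:=4\varepsilon/\gamma$. The function $2V(z)-V(z+\tau)-V(z-\tau)$ is nonnegative, and by telescoping its integral over $\mathbb R$ is at most $2\tau^2$. For $z$ in the set under consideration,

$$V(z+\tau)\le V(z)+\varepsilon+\tau h(t),\qquad V(z-\tau)\le V(z)+\varepsilon-\tau h(s).$$

There the integrand is at least $\tau\gamma-2\varepsilon=2\varepsilon$. So the measure is at most $\tau^2/\varepsilon$. $\square$

The existence of two $\varepsilon$-minimizers in a prescribed relation is preserved by small uniform perturbations. Events of this kind are therefore measurable. When one minimizer of a continuous function on a compact set is needed, we take the lexicographically smallest.

We also use the following immediate fact. If $u$ is $L$-Lipschitz on $[0,1]^m$ and $Y,Y'\in\mathcal Y$ satisfy $d_H(Y,Y')\le\varepsilon$, then

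$$\text{every point of }S_\varepsilon(u|_{Y'})\text{ is within }\varepsilon\text{ of a point of }S_{(2L+1)\varepsilon}(u|_Y).\tag{2.1}$$

The negative results come from a family of test problems. Let $n\in\{1,2\}$ with $n<m$, and put $g_0(\mathbf x):=|\mathbf x|^2$. Call a continuous function $g:\mathbb R^n\to\mathbb R$ *admissible* if $\|g-g_0\|\le1$. For such $g$, consider (MOP) with $X=\{|\mathbf x|\le3\}$ and

$$f_i^g(\mathbf x):=\frac{5+g(\mathbf x)+x_i}{20}\quad(i\le n),\qquad f_i^g(\mathbf x):=\frac{5+g(\mathbf x)-x_1-\cdots-x_n}{20}\quad(i>n).\tag{2.2}$$

Its image set $Y_g$ belongs to $\mathcal Y$.

**Lemma 2.3.** *Let $(\mu_Y)$ be an $\omega$-stable rule for $Y_{WN}$. Then each $\mu_{Y_g}$ is the image under $f^g$ of a probability measure $\nu_g$ on $\{|\mathbf x|<3\}$. Moreover, there is $K\ge1$ such that, for all admissible $g,g'$ and all Borel sets $E$,*

$$\nu_{g'}(E^r)\ge\nu_g(E)-\tfrac12\qquad\text{whenever }r\ge K\omega(\|g-g'\|).\tag{2.3}$$

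*Proof.* If $\mathbf y=f^g(\mathbf x)$, then $x_i=20\big(y_i-\frac1{n+1}\sum_{j\le n+1}y_j\big)$. This is a linear map independent of $g$. Let $\nu_g$ be the image of $\mu_{Y_g}$ under it. Since $d_H(Y_g,Y_{g'})\le\|g-g'\|$, Definition 1.3 gives (2.3). If $|\mathbf x|=3$, then $f^g(\mathbf 0)<f^g(\mathbf x)$, because $1<8-3\sqrt2$. So $\nu_g$ gives no mass to the boundary of $X$. $\square$

*Proof of Theorem 2.1.* For sufficiency, draw $\mathbf z$ uniformly from $[1,2]^m$ and minimize $u(\mathbf y)=\mathbf z^T\mathbf y$. The result is a compromise solution with $p=1$. Lemma 2.2, applied to each coordinate, gives

$$\mathbb P\big(\operatorname{diam}S_\varepsilon(u|_Y)>r\big)\le16m\varepsilon/r^2.$$

Let $\varepsilon=d_H(Y,Y')>0$, and use the same $\mathbf z$ for both sets. By (2.1) with $2L+1\le5m$, the two minimizers are within $13m\sqrt\varepsilon+\varepsilon$ of each other with probability at least $\frac12$. This proves sufficiency.

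For necessity, suppose that the lower limit is zero and that an $\omega$-stable rule for $A(Y)$ exists. By Theorem A we may apply Lemma 2.3, with $n=1$.

Suppose that $f^g(x)\in A(\boldsymbol\lambda,p,Y_g)$ and $|x|<3$. Near this point $d_{\boldsymbol\lambda,p}$ is smooth and has positive partial derivatives. By the implicit function theorem, its level set defines a smooth function that touches $g$ from below at $x$. Consequently, for every admissible $g$,

$$\liminf_{h\to0}\frac{g(x+h)+g(x-h)-2g(x)}{h^2}>-\infty\qquad\text{for }\nu_g\text{-almost all }x.\tag{2.4}$$

Fix a smooth $1$-periodic function $\varphi$ with $\|\varphi\|\le1$ and $\varphi(s)=-s^2/2$ for $|s|\le0.45$. Put $\varepsilon_0:=1$. Given $g_{k-1}$, choose $\varepsilon_k\le10^{-5}\varepsilon_{k-1}$ so that $R_k:=40K\omega(2\varepsilon_k)$ satisfies

$$\frac{\varepsilon_k}{2R_k^2}\ge k+\|g_{k-1}''\|.$$

This is possible because the lower limit is zero. By averaging, there is $\theta_k$ such that the set $E_k:=\theta_k+R_k(\mathbb Z+[-0.4,0.4])$ has $\nu_{g_{k-1}}$-measure at least $0.8$. Define

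$$g_k(x):=g_{k-1}(x)+\varepsilon_k\,\varphi\big((x-\theta_k)/R_k\big).$$

The limit $g:=\lim g_k$ is admissible, and $\|g-g_{k-1}\|\le2\varepsilon_k$. With $h_k:=R_k/40$, inequality (2.3) gives $\nu_g(E_k^{h_k})\ge0.3$. For $x\in E_k^{h_k}$ and $h=h_k$, the quotient in (2.4) is at most

$$\|g_{k-1}''\|-\frac{\varepsilon_k}{R_k^2}+\frac{8\varepsilon_{k+1}}{h_k^2}\le-k.$$

The points lying in infinitely many of the sets $E_k^{h_k}$ have $\nu_g$-measure at least $0.3$. This contradicts (2.4). $\square$

## 3. Main result

The larger set $Y_{PN}$ admits almost Lipschitz selections. For $m\ge3$ the threshold can be located exactly, and enlarging $Y_{PN}$ further gains nothing.

**Theorem 3.1.** *Let $m\ge3$ and let $\omega$ be a modulus. The following statements are equivalent.*

(a) *There is an $\omega$-stable rule for $Y_{WN}$.*

(b) *There is an $\omega$-stable rule for $Y_{PN}$, with one trade-off bound valid for all $Y\in\mathcal Y$.*

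(c) *The modulus satisfies*

$$\int_0^1\frac{\varepsilon}{\omega(\varepsilon)^2}\,d\varepsilon<\infty.\tag{3.1}$$

*The implications* (c)$\Rightarrow$(b)$\Rightarrow$(a) *also hold for $m=2$.*

In particular, for $m\ge3$ a modulus of order $\varepsilon\log^a(1/\varepsilon)$ is attainable if and only if $a>1/2$.

The implication (b)$\Rightarrow$(a) is trivial. The implication (c)$\Rightarrow$(b) follows from the next theorem. Its function $d$ may be any $d_{\boldsymbol\lambda,p}$ with a fixed $\mathbf y^U<\mathbf 0$, or the limiting Tchebycheff distance. The scalarization resembles the augmented one of Steuer and Choo [14], with the linear augmentation replaced by a random nonlinear one.

**Theorem 3.2.** *Let $\omega$ satisfy* (3.1). *There are a constant $C_\omega$ and a random function $\chi:[0,1]\to\mathbb R$, both depending only on $\omega$, with the following properties. All difference quotients of $\chi$ lie in $[1,2]$. Let $m\ge2$ and $\delta>0$, let $d$ be nondecreasing and $1$-Lipschitz on $[0,1]^m$, and put*

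$$u(\mathbf y):=d(\mathbf y)+\delta\sum_{i=1}^m\chi_i(y_i),$$

*where $\chi_1,\ldots,\chi_m$ are independent copies of $\chi$. Then, for every nonempty $Y\subseteq[0,1]^m$ and all $\varepsilon>0$ and $t\ge1$:*

(i) *Each minimizer $\bar{\mathbf y}$ of $u$ on $Y$ belongs to $Y_{PN}$, with trade-off bound $1/\delta+2(m-1)$, and satisfies $d(\bar{\mathbf y})\le\inf_Yd+2m\delta$.*

(ii) $\mathbb P\big(\operatorname{diam}S_\varepsilon(u|_Y)>t\,\omega(\varepsilon/\delta)\big)\le C_\omega m/\sqrt t$.

(iii) *If $Y$ is compact and $\varepsilon\le1$, then with probability at least $1-C_\omega m/\sqrt t$ the inequality*

$$\|\mathbf y'-\bar{\mathbf y}\|\le(3/\delta+4m+1)\,t\,\omega(\varepsilon)$$

*holds simultaneously for all minimizers $\bar{\mathbf y}$ of $u$ on $Y$, all $Y'\in\mathcal Y$ with $d_H(Y,Y')\le\varepsilon$, and all $\mathbf y'\in S_\varepsilon(u|_{Y'})$.*

Part (ii), like Theorem A, needs no closedness. In part (iii) the data error may depend on the random function, and the scalar problem need only be solved approximately.

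Throughout the section we write

$$\rho:=\omega^{-1},\qquad r_k:=2^{-k},\qquad a_k:=\rho(r_k),\qquad b_k:=a_k/r_k\qquad(k\ge0).$$

Since $\rho$ is convex, $1=b_0\ge b_1\ge\cdots$ and $a_{k+1}\le a_k/2$. The integral of $\varepsilon/\omega(\varepsilon)^2$ over $[a_{k+1},a_k]$ lies between $\frac38b_k^2$ and $2b_k^2$. Hence (3.1) is equivalent to

$$B:=\sum_{k\ge0}b_k^2<\infty.\tag{3.2}$$

Let $(\xi_k,\zeta_k)$, $k\ge0$, be independent and uniformly distributed in the unit disc. Define

$$\psi:=\sum_{k\ge0}\psi_k,\qquad\psi_k(s):=a_k\big(\xi_k\cos(s/r_k)+\zeta_k\sin(s/r_k)\big).$$

The series converges uniformly and $\|\psi_k'\|\le b_k$. Because $\sum b_k$ may diverge, $\psi$ need not be Lipschitz, and adding it to a scalarizing function can destroy monotonicity. The key observation is that $\psi$ is nevertheless pointwise Lipschitz *at the minimizer it selects*.

**Lemma 3.3.** *Assume* (3.2). *Let $G:[0,1]\to\mathbb R$ be continuous, and let $s^*$ be the smallest minimizer of $G+\psi$. Then*

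$$\mathbb P\big(\operatorname{diam}S_\varepsilon(G+\psi)>r_k\big)\le100\,\varepsilon/a_k\qquad(\varepsilon>0,\ k\ge0),\tag{3.3}$$

*and, with an absolute constant $C_1$,*

$$\mathbb E\sup_{s\in[0,1]\setminus\{s^*\}}\Big|\frac{\psi(s)-\psi(s^*)}{s-s^*}\Big|^2\le C_1B.\tag{3.4}$$

*Proof.* If the diameter exceeds $r_k$, there are two $\varepsilon$-minimizers whose distance lies in $(r_i,2r_i]$ for some $i\le k$. Their images under $s\mapsto(\cos(s/r_i),\sin(s/r_i))$ are at distance at least $2\sin\frac12$, so one of the two coordinates differs by at least $\frac23$. Fix all coefficients except the one multiplying this coordinate. By Lemma 2.2, the values of that coefficient for which such a pair exists have measure at most $36\varepsilon/a_i$. The probability at level $i$ is therefore at most $2\cdot\frac2\pi\cdot36\varepsilon/a_i\le50\varepsilon/a_i$. Summing over $i\le k$ gives (3.3).

We next claim that

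$$\mathbb E\big[\psi_k'(s^*)\,\big|\,\psi_j,\ j\ne k\big]=0.\tag{3.5}$$

Write $\psi_k(s)=A\cos(s/r_k-\theta)$, where $\theta$ is uniform and independent of $A$. Fix $A$ and the other terms of the series. Then $V(\theta):=\min(G+\psi)$ is Lipschitz and periodic. The value of $G+\psi$ at a fixed minimizer, regarded as a function of the phase, touches $V$ from above. Hence $V'(\theta)=-r_k\psi_k'(s^*)$ wherever $V$ is differentiable. Integration over a period proves (3.5).

The terms $\psi_k'(s^*)$ need not be martingale differences, since $s^*$ depends on the whole series. We show that the resulting errors are summable. Let $s^{(k)}$ be the smallest minimizer of $G+\psi-\psi_k$, and put $D_k:=|s^*-s^{(k)}|$. Both points lie in $S_{3a_k}(G+\psi)$. So (3.3) gives $\mathbb P(D_k>r_i)\le300\cdot2^{i-k}$ for $i\le k$. It follows that, for $j<k$,

$$\mathbb E\min(D_k,2r_j)\le r_k+\sum_{i=j}^kr_i\,\mathbb P(D_k>r_i)\le301\,(k-j+1)\,r_k.\tag{3.6}$$

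Put $q_{-1}:=0$ and $q_k:=\sum_{j\le k}\psi_j'$. Define pointwise

$$\bar q_k:=\max(q_{-1},\ldots,q_k),\qquad W_k:=8q_{k-1}-4\bar q_{k-1}.$$

Then

$$|W_k(s^*)-W_k(s^{(k)})|\le12\sum_{j<k}\frac{b_j}{r_j}\min(D_k,2r_j).$$

The variable $W_k(s^{(k)})$ does not depend on $\psi_k$, so (3.5) gives $\mathbb E[W_k(s^{(k)})\psi_k'(s^*)]=0$. By (3.6), the Cauchy–Schwarz inequality and the identity $\sum_{l\ge1}(l+1)2^{-l}=3$,

$$\sum_k\big|\mathbb E[W_k(s^*)\psi_k'(s^*)]\big|\le12\cdot301\sum_{j<k}b_jb_k\,(k-j+1)2^{j-k}\le36\cdot301\,B.\tag{3.7}$$

We now use the pathwise form of Doob's inequality [1], whose short proof we recall. Since $q_k(\bar q_k-\bar q_{k-1})\ge\frac12(\bar q_k^2-\bar q_{k-1}^2)$, summation by parts yields

$$\sum_{k\le N}\bar q_{k-1}\psi_k'\le\bar q_Nq_N-\tfrac12\bar q_N^2\le q_N^2-\tfrac14\bar q_N^2 .$$

Also $q_N^2=\sum_{k\le N}\big((\psi_k')^2+2q_{k-1}\psi_k'\big)$. Hence

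$$\bar q_N^2\le4B+\sum_{k\le N}W_k\psi_k'.$$

Evaluate this at $s^*$, take expectations and apply (3.7). The same argument applies to the sequence $(-q_k)$. Letting $N\to\infty$, we find that $\mathbb E\sup_kq_k(s^*)^2$ is at most an absolute multiple of $B$.

Finally, let $r_{k+1}<|s-s^*|\le r_k$. The sum $\sum_{j\le k}\psi_j$ has second derivative bounded by $2/r_k$, and $2\sum_{j>k}a_j\le4|s-s^*|$. Thus

$$|\psi(s)-\psi(s^*)|\le\big(|q_k(s^*)|+5\big)\,|s-s^*|.$$

Since $B\ge1$, this proves (3.4). $\square$

**Lemma 3.4.** *Assume* (3.2). *There is a random function $\chi$ on $[0,1]$, with all difference quotients in $[1,2]$, such that*

$$\mathbb P\big(\operatorname{diam}S_\varepsilon(G+\chi)>t\,\omega(\varepsilon)\big)\le C_\omega/\sqrt t$$

*for all $\varepsilon>0$, all $t\ge1$, and every $G:[0,1]\to\mathbb R\cup\{+\infty\}$ that is bounded below and not identically $+\infty$. One may take $C_\omega=64C_1B+2000$.*

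*Proof.* Let $\psi^{(1)},\psi^{(2)},\ldots$ be independent copies of $\psi$. Put $\alpha_j:=4^{-j}$ and $\kappa_j:=2^{-j-1}$, and define

$$\phi_j(s):=\min_{v\in[0,1]}\big\{\alpha_j\psi^{(j)}(v)+\kappa_j|s-v|\big\},\qquad\chi(s):=\tfrac32s+\sum_{j\ge1}\phi_j(s).$$

Each $\phi_j$ is $\kappa_j$-Lipschitz and bounded by $2\alpha_j$, and $\sum\kappa_j=\frac12$. So the difference quotients of $\chi$ lie in $[1,2]$.

The estimate is trivial if $\varepsilon>1$ or $t<256$. Otherwise choose $j$ with $4^j\le\sqrt t<4^{j+1}$. Condition on all $\phi_i$ with $i\ne j$, and absorb them and the linear term into $G$. Drop the index $j$ from $\alpha,\kappa,\psi,\phi$, and put

$$G_\kappa(v):=\inf_s\{G(s)+\kappa|s-v|\},\qquad J(s,v):=G(s)+\kappa|s-v|+\alpha\psi(v).$$

The function $G_\kappa$ is finite, continuous and independent of $\psi$. Moreover,

$$\inf(G+\phi)=\inf J=\min(G_\kappa+\alpha\psi).$$

Let $s^*$ be the smallest minimizer of $G_\kappa+\alpha\psi$, and let $D:=\operatorname{diam}S_\varepsilon(G_\kappa+\alpha\psi)$. Consider the two conditions

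$$\alpha|\psi(s)-\psi(s^*)|\le\frac\kappa2|s-s^*|\ \ \text{for all }s\in[0,1],\qquad D\le\frac{t\,\omega(\varepsilon)}{10}.\tag{3.8}$$

We apply Lemma 3.3 to $G_\kappa/\alpha$. By (3.4), the first condition fails with probability at most $16C_1B\,4^{-j}\le64C_1B/\sqrt t$. The second is automatic if its right-hand side is at least $1$. Otherwise some $r_k$ lies between $t\omega(\varepsilon)/20$ and $t\omega(\varepsilon)/10$. Convexity of $\rho$ gives $a_k\ge t\varepsilon/20$. So, by (3.3), the second condition fails with probability at most $2000\cdot4^j/t\le2000/\sqrt t$.

Suppose that (3.8) holds. Let $s\in S_\varepsilon(G+\phi)$, and let $v$ attain the minimum defining $\phi(s)$. Then $J(s,v)<\inf J+\varepsilon$. Therefore $v\in S_\varepsilon(G_\kappa+\alpha\psi)$ and $|v-s^*|\le D$. Comparing $J(s,v)$ with $J(s,s)$, we get

$$\kappa|s-v|\le\varepsilon+\alpha\big(\psi(s)-\psi(v)\big)\le\varepsilon+\frac\kappa2\big(|s-v|+2D\big).$$

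Thus $|s-v|\le2D+2\varepsilon/\kappa$, and

$$\operatorname{diam}S_\varepsilon(G+\phi)\le5D+\frac{4\varepsilon}{\kappa}\le\frac t2\,\omega(\varepsilon)+8t^{1/4}\varepsilon\le t\,\omega(\varepsilon).$$

The last step uses $\varepsilon\le\omega(\varepsilon)$ and $t\ge256$. $\square$

*Proof of Theorem 3.2.* Take $\chi$ from Lemma 3.4.

Part (i) follows the usual argument for scalarizations with positive slopes; compare [6, 16]. Let $\mathbf y\in Y$ satisfy $y_i<\bar y_i$, and put $\tau:=\max_j\max(y_j-\bar y_j,0)$. Since $d$ is nondecreasing and $1$-Lipschitz, $d(\mathbf y)\le d(\bar{\mathbf y})+\tau$. Hence

$$0\le u(\mathbf y)-u(\bar{\mathbf y})\le\tau+2\delta(m-1)\tau-\delta(\bar y_i-y_i).$$

So $\tau>0$ and the stated trade-off bound holds. The estimate for $d(\bar{\mathbf y})$ holds because each $\chi_i$ has oscillation at most $2$.

For (ii), fix $i$, condition on the functions $\chi_j$ with $j\ne i$, and set

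$$G(s):=\inf\Big\{\frac{d(\mathbf y)}\delta+\sum_{j\ne i}\chi_j(y_j)\ :\ \mathbf y\in Y,\ y_i=s\Big\}.$$

If $\mathbf y\in S_\varepsilon(u|_Y)$, then $y_i\in S_{\varepsilon/\delta}(G+\chi_i)$. Apply Lemma 3.4 and sum over $i$.

For (iii), note that $u$ is Lipschitz with $L=1+2m\delta$, so that $(2L+1)/\delta=3/\delta+4m$. Now combine (2.1) with (ii), using $\varepsilon\le\omega(\varepsilon)$ and $\omega(c\varepsilon)\le c\,\omega(\varepsilon)$ for $c\ge1$. $\square$

Taking $t=(2C_\omega m)^2$ in (iii) proves (c)$\Rightarrow$(b).

It remains to prove (a)$\Rightarrow$(c). We add ripples to a test problem with $n=2$. Each ripple is too shallow for a stable rule to avoid. Each is aligned so that it raises

$$\Psi(\nabla g),\qquad\text{where }\Psi(\mathbf p):=p_1+\tfrac12p_2^2,$$

at most of the selected points, while hardly lowering it anywhere. Ripples followed by mollification are a device from Nash's embedding construction and its refinements [3, 10]. Forcing quadratic growth by steps tangent to a level set is the strategy of Spencer's balancing game [12].

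**Lemma 3.5.** *There are absolute constants $c,\eta\in(0,1)$ and $Q,C_2\ge1$ with the following property. Let $0<\beta\le1$ and $R>0$. Let $g\in C^\infty(\mathbb R^2)$ satisfy $\|\nabla^2g\|\le\beta/(QR)$, and let $\nu$ be a probability measure on $\{|\nabla g|\le2\}$. Then there are $w\in C^\infty(\mathbb R^2)$ and a Borel set $E$ such that*

$$\nu(E)\ge\tfrac34,\qquad\|w\|\le\beta R,\qquad\|\nabla^2w\|\le C_2\beta/R,$$

*and*

$$\Psi(\nabla g+\nabla w)-\Psi(\nabla g)\ge\begin{cases}-c\beta^2&\text{on }\mathbb R^2,\\ 7c\beta^2&\text{on }E^{\eta R}.\end{cases}\tag{3.9}$$

*Proof.* Hessians are measured in the operator norm. Set

$$\eta:=\frac1{300},\qquad c:=\frac1{16\cdot16000^2},\qquad Q:=\frac{14}c,\qquad\ell:=\frac{QR}{2\beta}.$$

Let $v:=\partial_2g$, and consider the vector field $T:=\partial_1+v\,\partial_2$. The left-hand side of (3.9) equals

$$Tw+\tfrac12(\partial_2w)^2.\tag{3.10}$$

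For $\sigma\in[0,\ell)$, divide the plane into the strips $\sigma+j\ell\le x_1<\sigma+(j+1)\ell$, $j\in\mathbb Z$. The field $T$ is globally Lipschitz. Let $z(\mathbf x)$ be the second coordinate of the point where the integral curve of $T$ through $\mathbf x$ meets the left edge of its strip. Inside each strip, $z$ is smooth and $Tz=0$. Since $\ell\|\partial_2v\|\le\frac12$, the variational equation of the flow gives

$$\tfrac12\le\partial_2z\le2,\qquad\partial_1z=-v\,\partial_2z.\tag{3.11}$$

For $\theta\in[0,2\pi)$, put

$$P(\mathbf x):=\sin\big(\pi(x_1-\sigma)/\ell\big),\qquad\Theta(\mathbf x):=z(\mathbf x)/R+\theta,$$

$$E:=\big\{\mathbf x:\ |\nabla g(\mathbf x)|\le2,\ \ |P(\mathbf x)|\ge\tfrac1{10},\ \ |\cos\Theta(\mathbf x)|\ge\tfrac1{10}\big\}.$$

For a fixed $\mathbf x$ and independent uniform $\sigma,\theta$, each of the last two conditions fails with probability $\frac2\pi\arcsin\frac1{10}<\frac18$. We can therefore fix $\sigma$ and $\theta$ so that $\nu(E)\ge\frac34$.

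Choose a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$, vanishes outside $[-5,5]$, and has $|h'|\le1$. Define

$$\tilde w:=\beta R\;h(v)\,P^2\sin\Theta .$$

This function is continuous, because $P$ vanishes on the edges of the strips. Where $|v|\le5$ we have $|Tv|\le6\|\nabla^2g\|$. Hence, inside the strips,

$$|T\tilde w|\le\beta R\Big(6\|\nabla^2g\|+\frac\pi\ell\Big)\le\frac{13\beta^2}Q,\qquad|\partial_2\tilde w|\le3\beta,\qquad|\partial_1\tilde w|\le16\beta.$$

In particular, $\tilde w$ is Lipschitz on the plane.

Let $w$ be the convolution of $\tilde w$ with a standard nonnegative mollifier of radius $\eta R$. Then $\|w\|\le\beta R$, and $\|\nabla^2w\|\le C_2\beta/R$ for an absolute constant $C_2$. Within distance $\eta R$ the coefficient $v$ changes by at most $\eta\beta/Q$. Therefore

$$|Tw|\le\frac{13\beta^2}Q+\frac{\eta\beta}Q\cdot3\beta\le c\beta^2.$$

Together with (3.10), this proves the first line of (3.9).

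Now take a disc of radius $2\eta R$ centred at a point of $E$. On it $|v|\le3$ and $|P|\ge\frac1{20}$, so it lies inside one strip. By (3.11), $|\nabla z|\le7$ there. Thus $\Theta$ differs from its value at the centre by at most $14\eta<\frac1{20}$. It follows that

$$\partial_2\tilde w=\beta P^2\cos\Theta\;\partial_2z$$

has constant sign on the disc and absolute value at least $\beta/16000$. Hence $\frac12(\partial_2w)^2\ge8c\beta^2$ on $E^{\eta R}$, which proves the second line of (3.9). $\square$

*Proof of* (a)$\Rightarrow$(c) *in Theorem 3.1.* Suppose that (a) holds and that $\sum b_k^2=\infty$. Since $m\ge3$, Lemma 2.3 applies with $n=2$. It provides measures $\nu_g$ and a constant $K$.

If $g$ is smooth and $|\nabla g(\mathbf x)|>2$ at an interior point of $X$, then all the objectives (2.2) strictly decrease in the direction $-\nabla g(\mathbf x)$. So, for smooth admissible $g$,

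$$|\nabla g|\le2\qquad\nu_g\text{-almost everywhere}.\tag{3.12}$$

We claim that there are indices $k_1<k_2<\cdots$ for which the numbers

$$R_l:=\frac K\eta\,r_{k_l},\qquad\beta_l:=\frac\eta{2K}\,b_{k_l}$$

satisfy

$$\sum_l\beta_l^2=\infty,\qquad\frac{\beta_1}{R_1}\ge2Q,\qquad\frac{\beta_{l+1}}{R_{l+1}}\ge Q(C_2+1)\frac{\beta_l}{R_l}.\tag{3.13}$$

Call $k$ a record if $2^kb_k^2\ge2^jb_j^2$ for all $j\le k$. If $j$ is the last record not exceeding $k$, then $b_k^2\le2^{j-k}b_j^2$. So the sum of $b_j^2$ over the records diverges. For records $j<k$ we have $b_k/r_k\ge2^{(k-j)/2}\,b_j/r_j$. Keep every $N_0$-th record, with $N_0$ large, and discard finitely many of those kept. Since $(b_k)$ is nonincreasing, the sum of squares still diverges. This proves the claim.

Starting from $g_0$, define $g_l:=g_{l-1}+w_l$, where $w_l$ and $E_l$ are given by Lemma 3.5 for the data $\beta_l$, $R_l$, $g_{l-1}$ and $\nu_{g_{l-1}}$. We check that the construction can be continued. The Hessian hypothesis holds for $l=1$, because $\|\nabla^2g_0\|=2$. It propagates by (3.13), because $\|\nabla^2g_l\|\le(C_2+1)\beta_l/R_l$. Furthermore, $\beta_lR_l=a_{k_l}/2$, so

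$$\|g_N-g_{l-1}\|\le a_{k_l}\le1\qquad(1\le l\le N).\tag{3.14}$$

Thus every $g_l$ is admissible, and (3.12) supplies the hypothesis on the measure.

Fix $N$. Since $K\omega(a_{k_l})=\eta R_l$, inequalities (2.3) and (3.14) give

$$\nu_{g_N}\big(E_l^{\eta R_l}\big)\ge\tfrac34-\tfrac12=\tfrac14\qquad(1\le l\le N).$$

By (3.9),

$$\int\big(\Psi(\nabla g_l)-\Psi(\nabla g_{l-1})\big)\,d\nu_{g_N}\ge\tfrac14\cdot7c\beta_l^2-\tfrac34\,c\beta_l^2=c\beta_l^2.$$

Sum over $l\le N$. By (3.12), $\Psi(\nabla g_N)\le4$ almost everywhere, while $\Psi(\nabla g_0)\ge-6$ on $X$. Therefore

$$c\sum_{l\le N}\beta_l^2\le10\qquad\text{for every }N,$$

which contradicts (3.13). $\square$

**Remark 3.6.** If $\sum b_k<\infty$, then $\psi$ is Lipschitz, and (3.3) alone yields a stable rule. This covers $\varepsilon\log^a(1/\varepsilon)$ only for $a>1$. The range $\frac12<a\le1$ depends on the cancellation (3.5). The exponent $\frac12$ is familiar from the work of Weiss and Zygmund [15] on differentiability at almost every point. Lemma 3.3 needs control at a point chosen by the series itself.

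**Remark 3.7.** Put $\widehat Y:=(Y+\mathbb R^m_{\geqq})\cap[0,1]^m$. Since $u$ is strictly increasing, it has the same minimizers on $Y$ and on $\widehat Y$. Also $d_H(\widehat Y,\widehat{Y'})\le d_H(Y,Y')$. Hence Theorem 3.1 remains true when perturbations are measured by $d_H(\widehat Y,\widehat{Y'})$. In particular, the guarantee of Theorem 3.2(iii) holds when $u$ is minimized over any finite additive $\varepsilon$-approximation of the nondominated set.

## 4. Conclusion

On arbitrary compact image sets in a fixed cube, the two sides of the inclusion $A(Y)\subseteq Y_{PN}$ behave very differently under perturbation. Compromise solutions can be selected with modulus $\sqrt\varepsilon$ and no better. A small random augmentation of the distance to the utopia point selects properly efficient points, with a uniform trade-off bound, at any prescribed modulus satisfying (3.1). For three or more objectives no method attains any other modulus.

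Two questions remain open. Our necessity proof uses a two-dimensional front, so the exact threshold for $m=2$ is not determined. We also do not know whether the tail $t^{-1/2}$ in Theorem 3.2 can be improved to $t^{-1}$.
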